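\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Lh}{\widehat{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ind}[1]{\mathbf{1}[#1]}
\newcommand{\norm}[1]{\lVert #1\rVert}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{Bounding the randomized loss of latent variable\\ structured prediction models by counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The main theorem of Bello and Honorio (arXiv:1805.09213, May 2018) bounds the Gibbs
decoder distortion of a latent variable model by a maximum loss over random structured
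outputs. We show that it is false as printed, and we give a short elementary proof of a
corrected statement. The correction keeps the hypotheses and changes one error term.
It yields the printed inequality, with all its constants, under an explicit condition on
two parameters of the theorem. Whenever this condition is violated, we construct a
counterexample. The proof needs Hoeffding's inequality and a count of the regions cut out
by half-spaces. It uses no PAC-Bayes theorem, Gaussian concentration, Rademacher
complexity or VC theory.
\end{abstract}

\section{Introduction}

A structured predictor outputs a combinatorial object, such as a parse tree or a matching,
and may also have to infer a hidden one, such as a word alignment. Large-margin training
then maximizes a loss over exponentially many candidates. A cheaper alternative is to
maximize over a few candidates drawn at random.

McAllester \cite{M07} related the full maximum to the distortion of a decoder with
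Gaussian weights. Honorio and Jaakkola \cite{HJ16} studied the random maximum. They
obtained uniformity in the weights by a union bound over the orderings that sparse
weights induce on the candidates, together with a Rademacher estimate for each ordering.
Ghoshal and Honorio \cite{GH18} followed a similar route for Gumbel perturbations, and
also used the number of orderings to bound the Rademacher complexity itself.

Bello and Honorio \cite{BH18} added latent variables. Their Theorem~1 treats the full
maximum. Their main result, Theorem~2, treats the random maximum and is our subject.
Its proof combines the PAC-Bayes theorem, Gaussian tail bounds, Rademacher uniform
convergence, contraction, the lemmas of Massart and Sauer--Shelah, the VC dimension of
sparse linear classifiers, and the count of orderings in \cite{C67}. We know of no
simpler earlier proof. All references to \cite{BH18} are to the preprint.\footnote{The
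proceedings version \cite{BH18b} adds relaxations that we do not consider. From memory,
it also replaces the faulty step described in Section~\ref{sec:random} by a union bound,
with a restriction on the norm of the weights and a different number of draws. We have
not checked this against its text. We claim no credit for that repair, which
Claim~\ref{clm:union} derives from our theorem.}

\paragraph{Contributions.}
The printed theorem cannot be proved in full, because it fails on an instance with four
outputs (Section~\ref{sec:examples}). Our Theorem~\ref{thm:main} corrects it, and
recovers the printed inequality under an explicit condition.
Theorem~\ref{thm:sharp} shows that no weaker condition on the same parameters suffices.
For the binary distortion and a uniform proposal, we recover the printed theorem with no
added condition.

Two observations make the proof short. First, finitely many linear tests on the weights
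determine the \emph{loss} as well as the proposal distribution. Hence the union bound of
\cite{HJ16}, applied to a slightly finer partition, gives uniform convergence on its own.
Second, where the theorem is valid for all instances, its assumptions force the expected
random maximum to be close to $1$. So the Gaussian decoder need not be analyzed at all.

\section{Background}

We use the setting of \cite{BH18}. The training set $S=((x_i,y_i))_{i=1}^n$, with
$n\ge2$, is drawn i.i.d.\ from a distribution $D$. An input $x$ has a set $\Y_x$ of
feasible outputs, which contains the observed output, and a set $\Hc_x$ of latent values.
We call the elements $z=(y',h')$ of $\Z_i=\Y_{x_i}\times\Hc_{x_i}$ \emph{candidates}.
The coordinates of the feature vector $\Phi(x,z)\in\R^k\setminus\{0\}$ count occurrences
of parts, so they are nonnegative. There are positive integers $r,\ell,\gamma$ such that
$|\Z_i|\le r$, $\norm{\Phi}_2\le\gamma$, and all the vectors $\Phi(x_i,z)$ are supported
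on a common set of at most $\ell$ coordinates.

For $w\in\W\subseteq\R^k\setminus\{0\}$, the decoder $f_w(x)$ returns a candidate that
maximizes the score $\Phi(x,z)\cdot w$. Given a distortion $d(y,z)\in[0,1]$, the Gibbs
decoder distortion is
\[
L(Q(w),D)=\E_{(x,y)\sim D}\,\E_{w'\sim Q(w)}\,d(y,f_{w'}(x)),
\]
where $Q(w)$ is the unit-variance Gaussian with mean
$w\gamma\sqrt{8\log(rn/\norm{w}_2^2)}$. As in \cite{BH18}, bounds are asserted for
$\norm{w}_2^2\le n$. The margin and the loss of $z\in\Z_i$ are
\[
m_i(z,w)=\max_{h\in\Hc_{x_i}}\Phi(x_i,y_i,h)\cdot w-\Phi(x_i,z)\cdot w,
\qquad
v_i(z,w)=d(y_i,z)\,\Ind{m_i(z,w)\le1}.
\]
Put $\Delta=\Delta(w)=\sqrt2\,\gamma\norm{w}_2$. Two nonnegative vectors of norm at most
$\gamma$ are at distance at most $\sqrt2\,\gamma$. Therefore
\begin{equation}\label{eq:range}
|m_i(z,w)-m_i(z',w)|\le\Delta\quad\text{for all }z,z'\in\Z_i,
\qquad\text{and}\qquad \norm{w}_2\le\Delta .
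\end{equation}
We write $u_+=\max(u,0)$. The one outside result in our main proof is Hoeffding's
inequality \cite{H63}: if $\bar X$ is the average of $n$ independent random variables
in $[0,1]$, then $\Prob[\E\bar X-\bar X\ge\eps]\le e^{-2n\eps^2}$ for every $\eps>0$.

\section{The maximum loss over random candidates}\label{sec:random}

\paragraph{The objective and the assumptions.}
Given a function $\lambda:\W\to(0,\infty)$, let $T_i(w)$ consist of
\[
t=t(w)=\left\lceil\tfrac12\lambda(w)\log n\right\rceil
\]
i.i.d.\ draws from a proposal distribution $R_i(w)=R(w,x_i)$ on $\Z_i$, independently
for $i=1,\dots,n$. The randomized loss is
\[
\Lh(w)=\frac1n\sum_{i=1}^n\max_{z\in T_i(w)}v_i(z,w).
\]
The following assumptions are those of \cite{BH18}, who adapted them from \cite{HJ16}.
They are imposed for all $i$ and $w$.

\begin{assumption}[Maximal distortion]\label{a1}
For a fixed $\beta\in[0,1)$, we have $\Prob_{z\sim R_i(w)}[d(y_i,z)=1]\ge1-\beta$.
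\end{assumption}

\begin{assumption}[Low norm]\label{a2}
With $h^*$ a maximizer in the definition of $m_i$, we have
$\norm{\E_{z\sim R_i(w)}[\Phi(x_i,y_i,h^*)-\Phi(x_i,z)]}_2\le 1/(2\sqrt n)$.
\end{assumption}

\begin{assumption}[Linearly inducible ordering]\label{a3}
The distribution $R_i(w)$ depends on $w$ only through the ordering of $\Z_i$ by the
scores $\Phi(x_i,z)\cdot w$.
\end{assumption}

Ties are part of the ordering, so any fixed rule for breaking them is allowed.
A statement for all $w$ at once must also specify how draws are shared. The proof in
\cite{BH18} indexes the random sets by orderings. Accordingly, parameters with the same
orderings and the same value of $t$ share the same sets $T_i$. We assume nothing else
about the joint law of the sets for different parameters.

\paragraph{The printed statement.}
Theorem~2 of \cite{BH18} takes $\lambda$ to be
\[
\lambda_0(w)=\max\left(\frac1{\log(1/\beta)},\,128\gamma^2\norm{w}_2^2\right),
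\qquad\text{so that}\qquad
e^{-1/\lambda_0}=\max\left(\beta,\,e^{-1/(64\Delta^2)}\right).
\]
It fixes $\delta\in(0,1)$ and an integer $s$ with
$3\le2s+1\le\frac9{20}\sqrt{\ell(r+1)+1}$. It asserts that under
Assumptions~\ref{a1}--\ref{a3}, with probability at least $1-\delta$, every $w$ with
$\norm{w}_0\le s$ satisfies
\begin{equation}\label{eq:printed}
\begin{split}
L(Q(w),D)\le{}&\Lh(w)+\frac{\norm{w}_2^2}{n}
+\sqrt{\frac{4\norm{w}_2^2\gamma^2\log(rn/\norm{w}_2^2)+\log(2n/\delta)}{2(n-1)}}
+\sqrt{\frac1n}\\
&+3\sqrt{\frac{s(\log\ell+2\log(nr))+\log(4/\delta)}{n}}\\
&+2\lambda(w)\sqrt{\frac{(2s+1)\log(\ell(nr+1)+1)\log^3(n+1)}{n}} .
\end{split}
\end{equation}
Let
\[
q_i(w)=\Prob_{z\sim R_i(w)}[v_i(z,w)<1]
\]
be the probability that one draw does not have loss $1$. The printed proof claims
$q_i(w)\le e^{-1/\lambda_0(w)}$ in the course of bounding its term $A(w,S)$. To get this,
it applies $\Prob[E\cap F]\ge\min(\Prob[E],\Prob[F])$ to the events $\{d=1\}$ and
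$\{m_i\le1\}$. That inequality has the wrong direction.

\paragraph{Statistical analysis.}
The correct estimate of $q_i(w)$ involves the quantity
\[
\rho(w)=\beta+\left(1-\frac1{\Delta(w)}\right)_+ .
\]

\begin{theorem}\label{thm:main}
Fix any training set for which Assumptions~\ref{a1}--\ref{a3} hold, any function
$\lambda$, any integer $s\ge1$ and any $\delta\in(0,1)$. With probability at least
$1-\delta$ over the random sets, every $w\in\W$ with $\norm{w}_0\le s$ satisfies
\begin{equation}\label{eq:main}
L(Q(w),D)\le1\le\Lh(w)+\rho(w)^{t}+\frac{t}{2\sqrt n}
+\sqrt{\frac{s(\log\ell+2\log(nr))+\log(2/\delta)}{2n}} .
\end{equation}
On the same event, every such $w$ satisfies eq.\eqref{eq:printed} with $\rho(w)^t$ in
place of $\sqrt{1/n}$. It satisfies eq.\eqref{eq:printed} unchanged if
\begin{equation}\label{eq:cond}
\rho(w)\le e^{-1/\lambda(w)} .
\end{equation}
These conclusions remain true if $\rho(w)$ is replaced by any $\rho'(w)\ge0$ such that
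$q_i(w)\le\rho'(w)+1/(2\sqrt n)$ for all $i$.
\end{theorem}

All proofs are in Appendix~\ref{app}. Since the theorem holds for each training set, it
also holds when $S$ is random. Its last sentence, with $\rho'=e^{-1/\lambda_0}$, gives
the printed inequality at every $w$ for which the estimate of $q_i(w)$ claimed in
\cite{BH18} is true.

For $\lambda=\lambda_0$, condition \eqref{eq:cond} involves only $\beta$ and $\Delta$.
The next theorem shows that it describes exactly the pairs $(\beta,\Delta)$ for which
the printed statement is valid. When $\beta=0$ the condition always holds, by
Claim~\ref{clm:range} below.

\begin{theorem}\label{thm:sharp}
Let $\lambda=\lambda_0$, and suppose that $\beta\in(0,1)$ and $\Delta>0$ violate
condition \eqref{eq:cond}. There is an instance that satisfies all hypotheses of the
printed statement with $s=2$ for every $n$, and a fixed $w\in\R^2$ with
$\Delta(w)=\Delta$, such that eq.\eqref{eq:printed} fails at $w$ with probability
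tending to $1$ as $n\to\infty$.
\end{theorem}

\begin{remark}
Under condition \eqref{eq:cond}, the right side of eq.\eqref{eq:printed} is at least $1$
with probability at least $1-\delta$. Thus the inequality does not certify a small
distortion. This is implicit in \cite{BH18}, where the estimate of $A(w,S)$ also bounds
the loss of the Gibbs decoder by $1$. The uniform convergence step is informative,
however. Our version of it, eq.\eqref{eq:uniform}, needs only Assumption~\ref{a3}, is
logarithmic in the size of the latent space, and has no factor $\lambda$.
\end{remark}

\begin{remark}
Nonnegativity of the features enters Theorem~\ref{thm:main} only through
eq.\eqref{eq:range}. For arbitrary real features, the theorem and its proof hold with
$\Delta=2\gamma\norm{w}_2$.
\end{remark}

\section{Examples}\label{sec:examples}

\paragraph{Examples in which eq.\eqref{eq:printed} holds.}
The first claim shows that, for the printed number of draws, the boundary of validity
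is close to $\beta\Delta=1$.

\begin{claim}[Explicit range]\label{clm:range}
For $\lambda=\lambda_0$, condition \eqref{eq:cond} holds if $\Delta\le1$ or
$\beta\Delta\le63/64$. It fails if $\beta\Delta\ge1$.
\end{claim}

The second claim places no restriction on $w$. It covers the value $\beta=1/2$ that
\cite{HJ16,BH18} use for the binary distortion and a uniform proposal.

\begin{claim}[Binary distortion]\label{clm:binary}
If $d(y,y',h')=\Ind{y\ne y'}$ and $\beta\le63/64$, then the printed statement is true.
\end{claim}

The third claim covers the statement obtained when the faulty step is replaced by a
union bound.

\begin{claim}[Union bound repair]\label{clm:union}
If $\tau=\beta+e^{-1/(128\gamma^2\norm{w}_2^2)}<1$ and $\lambda(w)=1/\log(1/\tau)$, then
condition \eqref{eq:cond} holds.
\end{claim}

\paragraph{Examples in which eq.\eqref{eq:printed} fails.}
Take one input and one latent value, and omit both from the notation. For integers
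$0<y<\gamma-1$, let
\begin{equation}\label{eq:family}
\Y=\{0,\,y,\,\gamma-1,\,\gamma\},\qquad \Phi(j)=(j,\gamma-j),
\qquad \W=\R^2\setminus\{0\}.
\end{equation}
The observed output is always $y$. Let $d$ be the metric with $d(y,\gamma-1)=1/2$ in
which all other distinct outputs are at distance $1$. The values $\ell=2$, $r=61$ and
$s=2$ are admissible, since $r$ is only an upper bound and $5\le\frac9{20}\sqrt{125}$.

A proposal that does not depend on $w$ satisfies Assumption~\ref{a3}. If its mean is
$y$, it also satisfies Assumption~\ref{a2} with norm zero, because $\Phi$ is affine in
$j$. For Gaussian $w'$, the score $\Phi(j)\cdot w'$ is almost surely strictly monotone
in $j$. So the decoder returns $0$ or $\gamma$, and
\[
L(Q(w),D)=1 .
\]

For a concrete counterexample, take $\gamma=3$, $y=1$, $w=(1,-1)$, $n\ge3$ and the
proposal below.
\[
\begin{array}{l|cccc}
\text{output} & 0&1&2&3\\\hline
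\text{proposal probability}& 1/2& n^{-2}& 1/2-2n^{-2}& n^{-2}\\
\text{distortion}&1&0&1/2&1\\
\text{margin}&2&0&-2&-4\\
\text{loss}&0&0&1/2&1
\end{array}
\]
The proposal has mean $1$ and satisfies Assumption~\ref{a1} with $\beta=1/2$. For
$\lambda=\lambda_0$ there are $nt=O(n\log n)$ draws in total. With probability tending
to $1$, none of them is the output $3$, and then $\Lh(w)\le1/2$. In that case
eq.\eqref{eq:printed} would give $1\le1/2+o(1)$.

\paragraph{Future directions.}
A bound that certifies a small distortion needs assumptions under which the expected
randomized loss can be small. One possibility is to compare the proposal directly with
the law of the Gibbs decoder. Eq.\eqref{eq:uniform} would apply without change to any
such proposal that satisfies Assumption~\ref{a3}.

\appendix
\section{Detailed Proofs}\label{app}

\subsection{Proof of Theorem \ref{thm:main}}

We need two short lemmas. The first is the classical region count that goes back to
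Schl\"afli. The second is the standard reverse Markov argument applied to the margin.

\begin{lemma}\label{lem:count}
As $w$ ranges over an affine space of dimension at most $s$, any $N$ tests of the form
$a\cdot w\le c$ have at most $(N+1)^s$ joint outcomes.
\end{lemma}

\begin{proof}
We use induction on $N$. The cases $N=0$ and $s=0$ are clear. The first $N-1$ tests
divide the space into at most $N^s$ convex cells. If the last test is constant on the
space, we are done. Otherwise its boundary has dimension at most $s-1$, so it meets at
most $N^{s-1}$ cells. By convexity, only these cells can be split. The total is at most
$N^s+N^{s-1}\le(N+1)^s$.
\end{proof}

\begin{lemma}\label{lem:draw}
Under Assumptions~\ref{a1} and~\ref{a2}, we have $q_i(w)\le\rho(w)+1/(2\sqrt n)$.
\end{lemma}

\begin{proof}
Write $m=m_i(z,w)$ with $z\sim R_i(w)$. By Assumption~\ref{a1},
$q_i(w)\le\beta+\Prob[m>1]$. If no candidate has margin above $1$, we are done.
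Otherwise eq.\eqref{eq:range} gives $1-m\le\Delta$ for every candidate, and hence
$1-m\le\Delta\,\Ind{m\le1}$. Assumption~\ref{a2} and Cauchy--Schwarz give
$\E m\le\norm{w}_2/(2\sqrt n)\le\Delta/(2\sqrt n)$. Taking expectations, we get
$\Prob[m\le1]\ge1/\Delta-1/(2\sqrt n)$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $\eps$ be the last term of eq.\eqref{eq:main}. The first inequality in
eq.\eqref{eq:main} holds because $d\le1$. If $t\ge n+1$, then $t/(2\sqrt n)\ge1$ and the
second is immediate. So consider the parameters with $\norm{w}_0\le s$ and $t\le n$.

\emph{Uniform convergence.}
Put two such parameters in the same class if they have the same $t$ and agree on all
the tests
\[
(\Phi(x_i,z')-\Phi(x_i,z))\cdot w\le0,
\qquad
(\Phi(x_i,y_i,h)-\Phi(x_i,z))\cdot w\le1,
\]
where $i\le n$, $z\in\Z_i$, $z'\in\Z_i\setminus\{z\}$ and $h\in\Hc_{x_i}$. The tests of
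the first kind determine the orderings, and therefore the random sets $T_i(w)$. Those of
the second kind determine the functions $v_i(\cdot,w)$, since $m_i(z,w)\le1$ exactly when
the test holds for every $h$. Thus $\Lh(w)$ is the same random variable throughout a
class, and it is an average of $n$ independent variables in $[0,1]$.

There are fewer than $2nr^2$ tests, and they involve at most $\ell$ coordinates of $w$.
On these coordinates, $w$ lies in one of at most $\ell^s$ coordinate subspaces of
dimension at most $s$. By Lemma~\ref{lem:count} and $n\ge2$, the number of classes is at
most
\[
n\cdot\ell^s(2nr^2)^s\le2\ell^s(nr)^{2s}=\delta\,e^{2n\eps^2}.
\]
Apply Hoeffding's inequality to each class and take a union bound. With probability at
least $1-\delta$, all these parameters satisfy
\begin{equation}\label{eq:uniform}
\E\Lh(w)\le\Lh(w)+\eps .
\end{equation}

\emph{The expectation.}
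The $i$-th maximum in $\Lh(w)$ equals $1$ with probability $1-q_i(w)^t$. The function
$u\mapsto u^t$ is increasing on $[0,\infty)$ and $t$-Lipschitz on $[0,1]$, so
Lemma~\ref{lem:draw} gives $q_i(w)^t\le\rho(w)^t+t/(2\sqrt n)$. Hence
\[
\E\Lh(w)\ge1-\rho(w)^t-\frac t{2\sqrt n}.
\]
Together with eq.\eqref{eq:uniform}, this proves eq.\eqref{eq:main}.

\emph{The printed constants.}
For every $w$, the definition of $t$ gives
\[
\eps+\frac t{2\sqrt n}\le\left(\eps+\frac1{2\sqrt n}\right)+\frac{\lambda\log n}{4\sqrt n}.
\]
Each summand in the parentheses is at most the square root on the second line of
eq.\eqref{eq:printed}. The remaining summand is at most the third line, because
$(2s+1)\log(\ell(nr+1)+1)\log(n+1)\ge1$. The other terms of eq.\eqref{eq:printed} are
nonnegative, so it holds with $\rho^t$ in place of $\sqrt{1/n}$. Under condition
\eqref{eq:cond}, we have $\rho^t\le e^{-t/\lambda}\le\sqrt{1/n}$.

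We used only $\rho\ge0$ and the conclusion of Lemma~\ref{lem:draw}, so the same proof
applies to $\rho'$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
Let $\theta=1-e^{-1/\lambda_0}\in(0,1)$. Since $e^{-1/\lambda_0}\ge\beta$, the failure of
condition \eqref{eq:cond} implies $\Delta>1$ and $1/\Delta-\theta<\beta$. So we can
choose $b$ with
\[
(1/\Delta-\theta)_+<b<\min(\beta,1/\Delta).
\]
For an integer $\gamma$, put $y=\lfloor\gamma/\Delta\rfloor+1$ and
$p=(y-b(\gamma-1))/\gamma$. As $\gamma\to\infty$, we have $y/\gamma\to1/\Delta<1$ and
$p\to1/\Delta-b\in(0,\theta)$. Fix $\gamma$ so large that $0<y<\gamma-1$, $0<p<\theta$
and $b+p<1$, and take the instance in eq.\eqref{eq:family}.

The distribution with masses $1-b-p$, $b$, $p$ on $0$, $\gamma-1$, $\gamma$ has mean
$y$. Let the proposal return $y$ with probability $\beta-b$, and otherwise draw from
this distribution. It has full support and mean $y$, and it does not depend on $w$, so
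Assumptions~\ref{a2} and~\ref{a3} hold. Its mass on $\{y,\gamma-1\}$ is at most $\beta$,
so Assumption~\ref{a1} holds.

Take $w=\frac{\Delta}{2\gamma}(1,-1)$. Then $\Delta(w)=\Delta$, and the output $0$ has
margin $\Delta y/\gamma>1$. Thus every output other than $\gamma$ has loss at most
$1/2$. Each set $T_i(w)$ avoids $\gamma$ with probability
\[
\mu\ge(1-p)^t\ge(1-p)\,n^{-\kappa},
\qquad\text{where }\kappa=\frac{\lambda_0}2\log\frac1{1-p}.
\]
Since $p<\theta$, we have $\kappa<1/2$. The number of sets that avoid $\gamma$ is
binomial with mean $n\mu\to\infty$. By Chebyshev's inequality, it is at least $n\mu/2$
with probability at least $1-4/(n\mu)$. In that case $\Lh(w)\le1-\mu/4$, and the right
side of eq.\eqref{eq:printed} is at most
\[
1-\frac{1-p}4\,n^{-\kappa}+O\!\left(\frac{\log^2n}{\sqrt n}\right).
\]
For large $n$ this is less than $1=L(Q(w),D)$.
\end{proof}

\subsection{Proof of Claim \ref{clm:range}}

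\begin{proof}
If $\Delta\le1$, then $\rho=\beta\le e^{-1/\lambda_0}$. For $\Delta>1$ we have
\begin{equation}\label{eq:elem}
1-\frac1{64\Delta}\le1-\frac1{64\Delta^2}\le e^{-1/(64\Delta^2)}\le e^{-1/\lambda_0}
\end{equation}
and $\rho=1-(1-\beta\Delta)/\Delta$. So $\beta\Delta\le63/64$ implies condition
\eqref{eq:cond}. If $\beta\Delta\ge1$, then $\Delta>1$ and $\rho\ge1$, so the condition
fails.
\end{proof}

\subsection{Proof of Claim \ref{clm:binary}}

\begin{proof}
By the last sentence of Theorem~\ref{thm:main}, it suffices to show
$q_i(w)\le e^{-1/\lambda_0}+1/(2\sqrt n)$ for all $i$ and $w$. If no margin exceeds $1$,
then $q_i(w)\le\beta\le e^{-1/\lambda_0}$. Otherwise, eq.\eqref{eq:range} gives
$1-m_i\le\Delta$ for every candidate. It also gives $\Delta>1$, since $(y_i,h^*)$ has
margin $0$. A candidate with distortion $0$ has the form $(y_i,h')$, so its margin is
nonnegative. Therefore every $z\in\Z_i$ satisfies
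\[
d(y_i,z)-m_i(z,w)\le\Delta\,\Ind{v_i(z,w)=1}.
\]
Taking expectations as in Lemma~\ref{lem:draw} gives
$q_i(w)\le1-(1-\beta)/\Delta+1/(2\sqrt n)$. Now use $1-\beta\ge1/64$ and
eq.\eqref{eq:elem}.
\end{proof}

\subsection{Proof of Claim \ref{clm:union}}

\begin{proof}
We have $(1-1/\Delta)_+\le e^{-1/(64\Delta^2)}$. This is trivial for $\Delta\le1$ and
follows from eq.\eqref{eq:elem} for $\Delta>1$. Hence
$\rho(w)\le\tau=e^{-1/\lambda(w)}$.
\end{proof}

\end{document}
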